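\documentclass[12pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}[theorem]{Remark}

\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\tor}{t}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title[A direct splitting for subdirect factors]{A direct splitting for subdirect factors \\ of a projective module}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  We give a short proof of a theorem of \textsc{Barakat}:
  If a finitely generated projective module $P$ over a two-sided \textsc{Noether}ian domain is a subdirect product $M \times_T N$ with $T$ of grade at least $2$, then $M/\tor(M)$ is projective.
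  The proof extends the inclusion $\ker(M \to T) \hookrightarrow P$ to $M$ and observes that the extension is a section modulo torsion.
  Under the same hypotheses on $P$ and $T$, but over any ring, this map decomposes $M$ into a direct summand of $P$ and a direct summand of $T$.
\end{abstract}

\maketitle

\section{Introduction}

This note simplifies the proof of a projectivity criterion which originates in the control of multidimensional systems.
For polynomial and \textsc{Laurent} polynomial rings over a field the criterion is due to \textsc{Napp Avelli}, \textsc{van der Put}, and \textsc{Rocha} \cite[Theorem~18]{NR10}; we rely on \cite{Bar13} for this attribution.
\textsc{Barakat} replaced codimension by grade and freeness by projectivity, and obtained the following noncommutative version.

\begin{theorem}[{\cite[Theorem~7.1]{Bar13}}] \label{thm:main}
  Let $P$ be a finitely generated projective module over a two-sided \textsc{Noether}ian domain $R$, and let $A, B \leq P$ be submodules with $A \cap B = 0$.
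  Put $M := P/A$ and $T := P/(A+B)$.
  If $T$ has grade at least $2$, then the torsion-free factor $M/\tor(M)$ is projective.
\end{theorem}

The only earlier proof of this statement known to us is the one in \cite{Bar13}, which is a chain of reductions.
It enlarges $A$ to the preimage of $\tor(M)$, checks that the larger submodule still meets $B$ trivially, and shows that the new common factor still has grade at least $2$.
It passes from torsion-free to torsionless modules by a theorem of \textsc{Chyzak}, \textsc{Quadrat}, and \textsc{Robertz} on the \textsc{Auslander} dual \cite[Theorem~5]{CQR05}.
For torsionless $M$ it then derives $\Ext^1(T,A) = 0$, splits the sequence $0 \to A \to P/B \to T \to 0$, and lifts the splitting to a complement of $A$ in $P$.

We work instead with the companion sequence $0 \to B \to M \to T \to 0$, and we do not split it.
We only extend the inclusion $B \hookrightarrow P$ to a map $\sigma: M \to P$.
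This map is a section of $P \twoheadrightarrow M$ modulo torsion, and the reductions above become unnecessary.
The ingredients are standard.
Extending maps across a factor of grade at least $2$ is an algebraic form of the \textsc{Hartogs} principle, and $\Ext^1(T,P) = 0$ is already the starting point in \cite{Bar13}.
That $T$ is torsion is a classical fact (cf.~\cite{Gen60,Lev63} and \cite[Corollary~6.2]{Bar13}), which we reprove by clearing denominators.

Section~\ref{sec:notions} recalls the notions involved.
Section~\ref{sec:proof} contains the complete proof of Theorem~\ref{thm:main}.
The rest is not needed for that proof:
Section~\ref{sec:any_ring} shows what $\sigma$ yields when the assumptions on $R$ are dropped, and Appendix~\ref{sec:converse} gives a converse.

\medskip
\textbf{Convention:} Rings have a unit, and neither rings nor domains need be commutative.
We use left modules; for right modules pass to the opposite ring.

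\section{Subdirect products, grade, and torsion} \label{sec:notions}

The \textbf{subdirect product} of two epimorphisms $M \twoheadrightarrow T \twoheadleftarrow N$ is their pullback $P = M \times_T N$.
The kernels $A$ and $B$ of its projections onto $M$ and $N$ satisfy $A \cap B = 0$ and $P/(A+B) \cong T$.
Hence Theorem~\ref{thm:main} applies to $M$ as stated in the abstract, and by symmetry to $N$.
In system theory $M$ describes a plant, $N$ a controller, and $T$ their regular interconnection, while $M/\tor(M)$ describes the controllable part of the plant \cite[Section~2]{Bar13}.

An $R$-module $T$ has \textbf{grade at least $c$} if $\Ext^i(T,R)$ vanishes for $0 \leq i < c$.
By additivity, $\Ext^i(T,P)$ then vanishes in the same range for every finitely generated projective $P$, since $P$ is a direct summand of some $R^q$.

An element of a module over a domain is \textbf{torsion} if a nonzero element of the ring annihilates it.
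A two-sided \textsc{Noether}ian domain $R$ satisfies both \textsc{Ore} conditions.
We use only the following two textbook consequences (see \cite[\S 10]{Lam99} and \cite[Chapters~4 and~6]{GW04}):
\begin{enumerate}
  \item The torsion elements of an $R$-module $M$ form a submodule $\tor(M)$.
  \item $R$ is a subring of a skew field $K$ in which finitely many elements $k_1, \ldots, k_n$ always have common denominators on either side: there are $d, d' \in R \setminus \{0\}$ with $d k_j \in R$ and $k_j d' \in R$ for all $j$.
\end{enumerate}
In particular, everything we prove for two-sided \textsc{Noether}ian domains holds for two-sided \textsc{Ore} domains as well.

\section{A direct proof of Theorem~\ref{thm:main}} \label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Let $\pi: P \twoheadrightarrow M$ be the projection.
  Since $A \cap B = 0$, the sequence
  \[
    0 \to B \xrightarrow{\ \pi\ } M \to T \to 0
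  \]
  is exact.
  Since $\Ext^1(T,P) = 0$, the induced map $\Hom(M,P) \to \Hom(B,P)$ is onto.
  So there is a homomorphism $\sigma: M \to P$ with
  \begin{equation} \label{eq:sigma} \tag{$\sigma$}
    \sigma(\pi(b)) = b \quad \text{for all } b \in B .
  \end{equation}
  The endomorphism $\id_M - \pi\sigma$ vanishes on $\pi(B)$.
  Its image is therefore a factor of $M/\pi(B) \cong T$, and is torsion by Lemma~\ref{lemm:torsion} below.
  In other words,
  \[
    \pi(\sigma(m)) \equiv m \pmod{\tor(M)} \quad \text{for all } m \in M .
  \]
  As $P$ is torsion-free, $\sigma$ kills $\tor(M)$.
  It thus induces a map $M/\tor(M) \to P$, which by the congruence is a section of $P \twoheadrightarrow M/\tor(M)$.
  Hence $M/\tor(M)$ is isomorphic to a direct summand of $P$, and is projective.
\end{proof}

\begin{lemm} \label{lemm:torsion}
  Over a two-sided \textsc{Noether}ian domain $R$, a finitely generated module $T$ with $\Hom(T,R) = 0$ is torsion.
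\end{lemm}
\begin{proof}
  Write $T = R^q/S$.
  We claim that $S$ spans the left $K$-vector space $K^q$.
  Otherwise a nonzero linear form $x \mapsto \sum_i x_i y_i$ with $y_i \in K$ vanishes on $S$.
  After multiplying it on the right by a common denominator we may assume that all $y_i$ lie in $R$.
  It then induces a nonzero homomorphism $T \to R$, a contradiction.

  So every $x \in R^q$ is a finite sum $\sum_j k_j s_j$ with $k_j \in K$ and $s_j \in S$.
  Choosing $d \in R \setminus \{0\}$ with all $d k_j \in R$ gives $dx \in S$.
\end{proof}

\section{What remains true over an arbitrary ring?} \label{sec:any_ring}

The construction of $\sigma$ made no use of the assumptions on $R$.
Without them, the place of $\tor(M)$ is taken by the kernel of the evaluation map $\varepsilon_M: M \to M^{**}$, that is, by the common kernel of all homomorphisms $M \to R$.
The module $M/\ker\varepsilon_M$ is called the \textbf{torsionless factor} of $M$.
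The case $\ker\varepsilon_M = 0$ of the next theorem is \cite[Theorem~4.1]{Bar13}.

\begin{theorem} \label{thm:any_ring}
  Let $P$ be a finitely generated projective module over any ring $R$, and let $A, B \leq P$ with $A \cap B = 0$.
  Put $M := P/A$ and suppose that $T := P/(A+B)$ has grade at least $2$.
  Then
  \[
    M = Q \oplus D , \qquad D = \ker\varepsilon_M ,
  \]
  where $Q$ is isomorphic to a direct summand of $P$ and $D$ to a direct summand of $T$.
  In particular, the torsionless factor of $M$ is projective.
  If $R$ is a two-sided \textsc{Noether}ian domain, then $D = \tor(M)$.
\end{theorem}
\begin{proof}
  Choose $\sigma$ as in \eqref{eq:sigma}.
  The map $\sigma - \sigma\pi\sigma: M \to P$ vanishes on $\pi(B)$ and so factors through $T$.
  Since $\Hom(T,P) = 0$, we get $\sigma\pi\sigma = \sigma$.
  Thus $e := \sigma\pi$ and $f := \pi\sigma$ are idempotent, and $\sigma$ and $\pi$ restrict to mutually inverse isomorphisms between $Q := f(M)$ and the direct summand $e(P)$ of $P$.
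  With $D := \ker f$ we have $M = Q \oplus D$.
  As $f$ fixes $\pi(B)$ pointwise, $\pi(B) \leq Q$ and
  \[
    T \cong M/\pi(B) \cong \bigl(Q/\pi(B)\bigr) \oplus D .
  \]
  It follows that $\Hom(D,R) = 0$, whereas homomorphisms to $R$ separate the elements of the projective module $Q$.
  Hence $D = \ker\varepsilon_M$.
  Over a two-sided \textsc{Noether}ian domain, $D$ is torsion by Lemma~\ref{lemm:torsion} and $Q$ is torsion-free, so $D = \tor(M)$.
\end{proof}

\begin{rmrk}
  The same construction proves the categorical statement \cite[Theorem~5.1]{Bar13}:
  If $P = M \times_T N$ is a subdirect product in an \textsc{Abel}ian category and both $\Ext^1(T,P)$ and $\Hom(T,M)$ vanish, then $\pi: P \twoheadrightarrow M$ splits.
  Indeed, the first condition provides $\sigma$.
  The second forces $\id_M - \pi\sigma$, which factors through $T$, to be zero.
\end{rmrk}

\begin{rmrk}
  The splitting can be found by solving one linear system.
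  In Theorem~\ref{thm:any_ring} let $P = R^{1 \times q}$, and let $A$ and $B$ be generated by the rows of matrices $\alpha$ and $\beta$.
  The matrix $X \in R^{q \times q}$ defined by $e(x) = xX$ satisfies
  \[
    \alpha X = 0 , \qquad \beta X = \beta .
  \]
  It is the only solution, because the difference of two solutions induces a homomorphism $T \to P$.
  So this system determines an idempotent matrix whose row module is isomorphic to the torsionless factor of $M$.
\end{rmrk}

\appendix

\section{A converse of Theorem~\ref{thm:any_ring}} \label{sec:converse}

Following \cite[Definition~3.6]{Bar13}, call a finitely generated module $M$ \textbf{projective up to grade $c$} if $M \cong P/A$ for a finitely generated projective $P$ with submodules $A$ and $B$ such that $A \cap B = 0$ and $P/(A+B)$ has grade at least $c$.

\begin{prop} \label{prop:converse}
  Let $R$ be any ring and $c \geq 2$.
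  A finitely generated $R$-module is projective up to grade $c$ if and only if it is the direct sum of a projective module and a module of grade at least $c$.
\end{prop}
\begin{proof}
  Necessity follows from Theorem~\ref{thm:any_ring}, since a direct summand of a module of grade at least $c$ has grade at least $c$.
  Conversely, let $M = Q \oplus D$ with $Q$ projective and $D$ of grade at least $c$.
  Both summands are finitely generated, so we can write $D \cong R^q/S$.
  Take $P := Q \oplus R^q$, $A := 0 \oplus S$, and $B := Q \oplus 0$.
  Then $A \cap B = 0$, $P/A \cong M$, and $P/(A+B) \cong D$.
\end{proof}

The case $Q = 0$ shows that Lemma~\ref{lemm:torsion} is no detour.
Every finitely generated module $T$ of grade at least $2$ over a two-sided \textsc{Noether}ian domain occurs as the module $M$ of Theorem~\ref{thm:main}.
The theorem then asserts that $T/\tor(T)$ is projective, and hence zero because it has no nonzero homomorphism to $R$.
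Thus the one case of the lemma which we used is itself an instance of Theorem~\ref{thm:main}.

\end{document}
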